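# Infinite-Order Flatness of the Navier–Stokes and Semilinear Heat Equations on Smooth 2D and 3D Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Navier–Stokes equations, and the semilinear heat and Schrödinger equations with entire nonlinearity, are flat when infinitely many time derivatives are allowed. The domain is any smooth bounded connected open set in dimension 2 or 3, and the control acts on any nonempty open part of its boundary. A single flat output identifies all the solutions that are Gevrey of order $s$ in time with values in $H^2$, whatever their size, with functions subject only to an open condition. This holds for $1\le s<2$ (heat), $1\le s<3/2$ (Schrödinger) and $1\le s<5/4$ (Navier–Stokes). For the heat equation the bound 2 cannot be increased, and the open condition cannot in general be removed.

## I. Introduction

A control system is flat when its trajectories are parameterized, without integration, by free functions of time [1]. For the heat equation such a parameterization was found on an interval in [2]. Martin, Rosier and Rouchon extended it to a rectangle [3], then to cylinders [4], and deduced null controllability. Their flat output is the sequence of Fourier coefficients of the temperature on the side facing the control, and their proof relies on separation of variables. Nonlinear equations have been treated in one space dimension, by solving a Cauchy problem in the space variable [5]–[9].

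In several dimensions much is known about the controllability of nonlinear equations. Carleman estimates give local controllability to trajectories [10], [11]. Reachable states of semilinear equations in a ball are studied in [12], and global controllability of the Navier–Stokes equations has been announced [13]. These results do not parameterize the set of trajectories, and controllability alone gives little reason to expect such a parameterization: in finite dimension, flat systems are exceptional among controllable ones [14]. There is, however, a folklore conjecture, recorded in [15, §7], that controllable systems become flat once infinitely many derivatives are allowed.

We prove a result of this kind for systems with infinitely many inputs and apply it to three equations. Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded connected open set with $C^\infty$ boundary, and let $\Gamma\subset\partial\Omega$ be open and nonempty. We consider

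$$\theta_t=\Delta\theta+f(\theta),\qquad \partial_\nu\theta|_{\partial\Omega}=1_\Gamma u,\tag{1}$$

$$\mathsf E\,\theta_t=\Delta\theta+f(\theta),\qquad \theta|_{\partial\Omega}=1_\Gamma u,\tag{2}$$

$$v_t+(v\cdot\nabla)v+\nabla p=\Delta v,\quad \operatorname{div}v=0,\qquad v|_{\partial\Omega}=1_\Gamma u.\tag{3}$$

Here $u$ is the control and $f$ is a real map extending to an entire one. In (1) $\theta$ is scalar. In (2) it takes values in $\mathbb R^m$ and $\mathsf E$ is any real matrix, which covers the cubic Schrödinger equation. The pressure in (3) is taken modulo functions of time.

Set $\sigma=2,\ 3/2,\ 5/4$ for (1), (2), (3) respectively, and let $1\le s<\sigma$. Writing $z$ for $\theta$ or $v$, we construct a one-to-one correspondence between

- all the solutions $z$ on $[0,T]$ that are Gevrey of order $s$ with values in $H^2(\Omega)$, and
- all the Gevrey functions $y:[0,T]\to\ell^2$ of order $s$ such that $(y,\dot y,\ddot y,\dots)$ stays in a certain open set $\mathcal U_0$.

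The value $y(t)$ is a function of $z(t),\dot z(t),\dots$, and conversely. Neither these functions nor $\mathcal U_0$ depend on $t$ or $T$. If $0$ is a solution, every $y$ that is small in a given Gevrey norm is admissible. For (1) the equation expresses the time derivatives through $\theta(t,\cdot)$, so $y(t)$ depends only on the current state. Unlike the flat output of [3], it is produced by an iteration and has no evident physical meaning. We know of no earlier flatness result for these nonlinear equations on general domains.

We first show that flatness follows when the linearized equations have approximate right inverses that are differential operators in time (Section II). Such inverses are then obtained from Carleman estimates (Sections III and IV). Section V deals with motion planning and with the limits of the result.

Several ideas are borrowed. Newton's method with differential right inverses is due to Gromov [16, §2.3]. It produces solutions but not a bijection, and our main task is to make each of its steps exactly reversible. Limits of compositions of shears are classical in the construction of Fatou–Bieberbach domains [17]; the Runge tubes of [18] are a finite-dimensional relative of our result. The use of infinitely many spare coordinates is inspired by Eilenberg's swindle and by [19]. The pressure in (3) is estimated as in [11].

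**Gevrey jets.** Fix $s\ge1$. For a Banach space $X$ and $r>0$, let $J_r(X)$ be the space of sequences $x=(x_p)_{p\ge0}$ in $X$ such that

$$\|x\|_r:=\sum_{p\ge0}\Big(\frac{r^p}{p!}\Big)^s|x_p|<\infty .$$

Put $J(X):=\bigcup_{r>0}J_r(X)$. A subset of $J(X)$ is *open* if its intersection with each $J_r(X)$ is open. The jet of a smooth function is $jx(t):=(x^{(p)}(t))_{p\ge0}$. The function is Gevrey of order $s$ on $[0,T]$ exactly when $\sup_t\|jx(t)\|_r<\infty$ for some $r$.

Differentiation acts on jets as the shift $(Dx)_p=x_{p+1}$. The binomial formula gives

$$\|D^kx\|_{r-\delta}\le (k!/\delta^k)^s\,\|x\|_r,\qquad 0<\delta<r.\tag{4}$$

In particular the jet of a Gevrey function is a continuous curve in $J_r$ for small $r$.

Bounded multilinear maps act on $J_r$ by Leibniz's rule, with no increase of norm since $s\ge1$. A map $\varphi$ between real Banach spaces is called *entire* if it extends holomorphically to the complexifications and is bounded on bounded sets there. It acts on jets by the chain rule, that is, by substitution into its Taylor series. Cauchy's inequalities and polarization, which costs at most $e^l$ in degree $l$, give

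$$\|\varphi(x)\|_r\le 2\sup\{|\varphi(\xi)|:\ \xi\text{ complex},\ |\xi|\le6\|x\|_r\}.\tag{5}$$

All our operators are real, but estimates on jets are understood to hold for complex jets as well.

An *operator of finite order* is a map $x\mapsto\varphi(x,Dx,\dots,D^kx)$ with $\varphi$ entire. These operators are stable under composition. For $r'<r$ they are holomorphic from $J_r$ to $J_{r'}$, and bounded and Lipschitz on bounded sets.

An *operator of infinite order* on an open set $\mathcal U\subset J(X)$ is the limit of a sequence of operators of finite order, in the following sense: each point of $\mathcal U\cap J_r$ has a neighbourhood in $J_r$ on which the convergence is uniform in some $J_{r'}$. Such an operator sends the jets of a Gevrey function, if they stay in $\mathcal U$, to the jets of a Gevrey function. Indeed this is true in finite order, and by compactness the convergence is uniform along the curve.

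## II. A criterion for flatness

The unknown $z$ comprises the state and the control. We study the equation $F(z)=0$, where

$$F(z):=Az+EK\,Dz+q(Kz).$$

Its linearization is $F'(z)w=Aw+EKDw+q'(Kz)Kw$. We make two assumptions.

**(H1)** $Z,H$ are separable Hilbert spaces and $Z_0$ is a Banach space. The operator $A\in\mathcal L(Z,H)$ has an infinite-dimensional kernel, $K\in\mathcal L(Z,Z_0)$ is compact, $E\in\mathcal L(Z_0,H)$, and $q:Z_0\to H$ is entire.

**(H2)** There are a constant $C_0\ge2$ and operators of finite order $(z,g)\mapsto R_n(z)g$ from $J(Z\times H)$ to $J(Z)$, $n\geq2$, linear in $g$, with the following property. Let $\delta_n:=(\log n)^{-2}$. Given $M,\varepsilon>0$, for all large $n$,

$$\|R_n(z)g\|_{r-\delta_n}\le C_0^n\|g\|_r,\qquad \|F'(z)R_n(z)g-g\|_{r-\delta_n}\le\varepsilon^n\|g\|_r$$

whenever $r>\delta_n$ and $\|z\|_r\le M$.

**Definition.** The system $F(z)=0$ is *flat in the class $s$* if there is an operator of infinite order $h:J(Z)\to J(\ell^2)$ such that $z\mapsto(h(z),F(z))$ is a bijection of $J(Z)$ onto an open set $\mathcal U\subset J(\ell^2\times H)$, whose inverse $\Lambda$ is an operator of infinite order.

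The correspondence described in the introduction is then

$$y=h(z),\qquad z=\Lambda(y,0),\qquad\mathcal U_0:=\{y:(y,0)\in\mathcal U\}.$$

Likewise $\Lambda(y,g)$ parameterizes the solutions of the forced equation $F(z)=g$.

We will obtain $h$ from an infinite composition, by means of the following lemma.

**Lemma 1.** *Let $\Phi_k$, $k\ge1$, be operators of finite order on $J(Z)$ with inverses $\Psi_k$ of finite order, and let $d_k>0$ be summable. Assume that for each $M$ and all large $k$,*

$$\|\Phi_kz-z\|_{r-d_k}+\|\Psi_kz-z\|_{r-d_k}\le2^{-k}\quad\text{whenever } r>d_k,\ \|z\|_r\le M.\tag{6}$$

*Then $\Psi:=\lim_m\Psi_1\circ\dots\circ\Psi_m$ is an operator of infinite order on $J(Z)$. It is a bijection onto an open set, and its inverse is an operator of infinite order.*

*Proof.* For $k<m$ put $\Phi_{k,m}:=\Phi_{m-1}\circ\dots\circ\Phi_k$ and $\Psi_{k,m}:=\Phi_{k,m}^{-1}$. Fix $r,M$ and let $B:=\{\|z\|_r\le M\}$. Choose $k_0$ such that $\sum_{k\ge k_0}d_k<r/2$ and (6) holds for $k\ge k_0$ with $M+2$ in place of $M$. By Cauchy's inequality, $\Phi_k-I$ and $\Psi_k-I$ are then $2^{-k}$-Lipschitz from the ball of radius $M+1$ of any $J_{r_1}$, $r_1>d_k$, to $J_{r_1-d_k}$.

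For $m>k\ge k_0$, the successive iterates of a point of $B$ stay in such balls. Hence $\Phi_{k,m}$ and $\Psi_{k,m}$, as maps from $B$ to $J_{r/2}$, are within $2^{1-k}$ of the identity. Since $\prod_j(1+2^{-j})<3$, they change by at most $3\cdot2^{-m}$ when $m$ is replaced by $m+1$. They therefore converge uniformly on $B$, to maps $\Phi_{k,\infty}$ and $\Psi_{k,\infty}$. It follows that $\Psi_{1,m}$ converges to $\Psi=\Psi_{1,k}\circ\Psi_{k,\infty}$ in $J_{r/4}$, uniformly on $B$.

Let $\mathcal W$ be the set of those $z$ for which the sequence $(\Phi_{1,m}z)_m$ is bounded in some $J_r$. Take $z\in\mathcal W\cap J_{r_1}$, and choose $r<r_1$ and $M$ with $\sup_m\|\Phi_{1,m}z\|_r<M$. For $k>k_0$ the map $\Phi_{1,k}$ sends a neighbourhood of $z$ in $J_{r_1}$ into $B$. On this neighbourhood $\Phi_{1,m}$ converges uniformly in $J_{r/2}$. Thus $\mathcal W$ is open, and $\Phi:=\lim_m\Phi_{1,m}$ is an operator of infinite order on $\mathcal W$.

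For any $z\in J(Z)$ we have $\Phi_{1,m}\Psi z=\Psi_{m,\infty}z\to z$. Hence $\Psi z\in\mathcal W$ and $\Phi\Psi z=z$. For $z\in\mathcal W$ we have $z=\Psi_{1,m}\Phi_{1,m}z\to\Psi\Phi z$, because $\Psi_{1,m}$ converges uniformly on bounded sets. ∎

**Theorem 1.** *Under (H1) and (H2), the system $F(z)=0$ is flat in the class $s$, with $h(0)=0$.*

*Proof.* We approximate $F$ by operators $G_k$ for which the equation $G_k=0$ can be solved for one coordinate, and is thus trivially flat. We then transform each $G_k$ into the next by a reversible Newton step.

*Step 1: the operators $G_k$.* Put $n_1:=2$, $n_{k+1}:=\lceil5n_k/4\rceil$ and $a_k:=C_0^{-8n_k}$. Then

$$C_0^{-8}a_k^{5/4}\le a_{k+1}\le a_k^{5/4},$$

and $\delta_{n_k}$ is of order $k^{-2}$.

The compact operator $K$ sends any orthonormal sequence of $\ker A$ to a sequence tending to zero. We can therefore choose an orthonormal family $(e_{k,l})_{k,l\ge1}$ in $\ker A$ with $|Ke_{k,l}|\le2^{-k-l}a_k^2$. Let $I_k$ be a linear isometry of $H\times Z$ onto the closed span of $(e_{k,l})_l$, and write $I_k^*z=(W_kz,V_kz)$. Let $Q_k$ be the orthogonal projection onto $\bigoplus_{j\ge k}\operatorname{ran}I_j$, and $P_k:=I-Q_k$. Then

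$$AQ_k=0,\qquad\|KQ_k\|\le a_k^2.\tag{7}$$

Define

$$G_k(z):=F(P_kz)-a_kW_kz .$$

By (7), $G_k(z)\to F(z)$ in $J_{r/2}$ for every $z\in J_r$.

*Step 2: passing from $G_k$ to $G_{k+1}$.* We use as coordinates of $z$

$$x=P_kz,\quad W=W_kz,\quad V=V_kz,\quad W^+=W_{k+1}z,$$

together with $V_{k+1}z$ and $Q_{k+2}z$. The last two are left unchanged. The other coordinates of $\tilde z=\Phi_kz$ are given by three successive substitutions:

$$\begin{aligned}
&\text{(a)}&&\tilde W=W-\frac{a_{k+1}}{a_k}W^+,\\
&\text{(b)}&&\tilde x=x-P_kc,\qquad\tilde V=V+a_k^{-1/2}P_kc,\\
&\text{(c)}&&\tilde W^+=W^++\frac{e}{a_{k+1}},
\end{aligned}$$

where

$$w:=a_k\tilde W,\qquad\zeta:=x+a_k^{1/2}V,\qquad c:=R_{n_k}(\zeta)w,$$

$$e:=F\big(\tilde x+I_k(\tilde W,\tilde V)\big)-F(x)+w .$$

Substitution (b) preserves $\zeta$, that is, $\zeta=\tilde x+a_k^{1/2}\tilde V$. From $\tilde z$ we can therefore compute, in this order, $w,\zeta,c,x,V,e,W^+,W$. So $\Phi_k$ is bijective, and both $\Phi_k$ and its inverse $\Psi_k$ have finite order. Also $\Phi_k(0)=0$. Since $P_{k+1}\tilde z=\tilde x+I_k(\tilde W,\tilde V)$,

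$$G_{k+1}(\Phi_kz)=F(x)-w-a_{k+1}W^+=G_k(z).\tag{8}$$

*Step 3: proof of (6).* Write $a=a_k$ and $\delta=\delta_{n_k}$. Suppose that $r>2\delta$ and that one of $z,\tilde z$ has norm at most $M$ in $J_r$. We take $k$ large; the implied constants below do not depend on $k$ or $r$.

In both cases $\|\zeta\|_r\le2M$ and $\|w\|_r\le2Ma$. By (H2) with $\varepsilon=C_0^{-8}$,

$$\|c\|_{r-\delta}=O(a^{7/8}),\qquad\|w-F'(\zeta)c\|_{r-\delta}=O(a^2).$$

Hence $\tilde x-x$ and $\tilde V-V$ are $O(a^{3/8})$ in $J_{r-\delta}$, and $x,V,\tilde V,\tilde W$ are bounded there. With $\xi:=Q_kc+I_k(\tilde W,\tilde V)$ we have

$$\begin{aligned}e={}&\big[F(x-c+\xi)-F(x-c)\big]\\&+\big[F(x-c)-F(x)+F'(\zeta)c\big]+\big[w-F'(\zeta)c\big].\end{aligned}$$

As $\xi=Q_k\xi$ is bounded, (4), (5) and (7) show that the first bracket is $O(\delta^{-s}a^2)$ in $J_{r-2\delta}$. The second bracket equals

$$\int_0^1\big(q'(K\zeta)-q'(Kx-\mu Kc)\big)Kc\,d\mu .$$

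It is $O(a^{1/2}a^{7/8})$, because $\zeta-x=a^{1/2}V$. Thus $\|e\|_{r-2\delta}=O(a^{11/8})$.

Consequently $\tilde W^+-W^+=O(a^{1/8})$ in $J_{r-2\delta}$. In particular $W^+$ is bounded there, so $\tilde W-W=O(a^{1/4})$. Altogether $\|\tilde z-z\|_{r-2\delta}=O(a^{1/8})$, which gives (6) with $d_k=2\delta_{n_k}$.

*Step 4: conclusion.* Let $\Psi$ be given by Lemma 1. By (8), $G_1\circ\Psi_{1,m}=G_m$, and in the limit $G_1\circ\Psi=F$.

Let $\pi$ be the orthogonal projection onto $Y:=\ker W_1\simeq\ell^2$. The map $(\pi,G_1):J(Z)\to J(Y\times H)$ has finite order, and so does its inverse

$$(y,g)\mapsto y+I_1\Big(\frac{F(P_1y)-g}{a_1},\,0\Big).$$

Set $h:=\pi\circ\Psi$. Then $(h,F)=(\pi,G_1)\circ\Psi$ has all the required properties. ∎

## III. The semilinear heat equation is flat

In this section and the next we enlarge $\Omega$ by pushing a small part of $\Gamma$ outwards. This gives a smooth bounded connected open set $O\supset\Omega$ with $\partial\Omega\setminus\Gamma\subset\partial O$, and balls $\omega_0\Subset\omega\Subset O\setminus\overline\Omega$. Functions on $\Omega$ or $\omega$ are extended by zero unless stated otherwise. We write $|\cdot|_2$ for the $L^2$ norm on $O$ or on $(0,T)\times O$. Constants $C$ may change from line to line but never depend on $n$, $T$, $r$ or $M$.

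We will use Riesz's theorem in the following form, referred to as *duality*. Let $L$ be a linear map into a Hilbert space, and let $\ell$ be a linear form with $|\ell(\varphi)|\le c|L\varphi|$. Then $\ell=\langle\xi,L\,\cdot\rangle$ for a unique $\xi$ in the closure of the range of $L$. This vector satisfies $|\xi|\le c$ and depends linearly on $\ell$.

The Carleman estimate [20, Theorem 1], with its parameter $\lambda$ fixed, contains the following statement. There are a positive $\eta\in C(\overline O)$ and $\mu_0,C>0$ such that, for $\mu\ge\mu_0(T+T^2)$,

$$\iint\gamma^3\rho^2\varphi^2\le C\iint\rho^2|\varphi_\tau+\Delta\varphi|^2+C\iint_{(0,T)\times\omega}\gamma^3\rho^2\varphi^2,\tag{9}$$

where $\gamma:=\mu/(\tau(T-\tau))$ and $\rho:=e^{-\gamma\eta}$. It holds for all $\varphi(\tau,x)$ in $L^2(0,T;H^2(O))\cap H^1(0,T;L^2(O))$ with $\partial_\nu\varphi=0$ on $\partial O$. We take $T\le1$ and $\mu=2\mu_0T$.

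**Lemma 2.** *There is a linear map $X$, defined on the functions $g$ with $|\rho^{-1}g|_2<\infty$ and bounded into $L^2(0,T;H^2(O))\cap H^1(0,T;L^2(O))$, such that $v=Xg$ satisfies*

$$v_\tau-\Delta v=g\ \text{ in }(0,T)\times\Omega,\qquad\partial_\nu v|_{\partial O}=0,\qquad v(0)=v(T)=0,$$

$$|\rho^{-1}v|_2\le CT^{3/2}|\rho^{-1}g|_2,\qquad|v|_{L^2(0,T;H^2(O))}\le C|\rho^{-1}g|_2 .$$

*Proof.* Since $\gamma\ge8\mu_0/T$ and $\gamma^3\rho^2\le C$, (9) gives

$$|\rho\varphi|_2\le CT^{3/2}\big(|\rho(\varphi_\tau+\Delta\varphi)|_2+|1_\omega\varphi|_2\big).$$

By duality there are $v$ and $u$, linear in $g$, with $|\rho^{-1}v|_2+|u|_2\le CT^{3/2}|\rho^{-1}g|_2$ and

$$\iint(g-1_\omega u)\varphi=-\iint v(\varphi_\tau+\Delta\varphi)$$

for all $\varphi$ as in (9). The test functions with $\varphi(T)=0$ identify $v$ with the solution of the Neumann heat equation on $O$ with source $g-1_\omega u$ and $v(0)=0$. Parabolic regularity gives the remaining bounds, as $\rho\le1$. General test functions then give $v(T)=0$. ∎

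**Theorem 2.** *For every entire $f$, system (1) is flat in the class $s$ for $1\le s<2$.*

*Proof.* Take

$$Z=\{\theta\in H^2(\Omega):\partial_\nu\theta=0\text{ on }\partial\Omega\setminus\Gamma\},\qquad Z_0=C(\overline\Omega),\qquad H=L^2(\Omega).$$

Let $K,E$ be the inclusions, $A=-\Delta$ and $q(\theta)=-f(\theta)$. The inclusion $K$ is compact because $N\le3$. Every element of $C_c^\infty(\Gamma)$ with zero mean is the normal derivative of a harmonic function, so $\ker A$ is infinite-dimensional because $N\ge2$. Thus (H1) holds.

To prove (H2) we apply Lemma 2 in an auxiliary time $\tau\in(0,T)$, with $T=1/n$. We then replace the superposition $\int v(t-\tau,\tau)\,d\tau$ of the controlled solutions by its Taylor expansion in $t$. Accordingly, define

$$m_kv:=\int_0^T\frac{\tau^k}{k!}\,v(\tau)|_\Omega\,d\tau,\qquad\mathcal Mv:=\sum_{k<n}(-D)^km_kv .$$

Let $\chi(\tau)$ vanish outside $[T/3,2T/3]$. On this interval let it be the polynomial of degree less than $n$ such that $\int\chi P=P(0)$ for all polynomials $P$ of degree less than $n$. Expanding $\chi$ in Legendre polynomials, which satisfy $|L_k(-3)|\le6^k$, gives $|\chi|_{L^2}\le C^n$. Moreover $\rho^{-1}\le C^n$ on the support of $\chi$, and $\mathcal M(\chi g)=g$ for $g\in J(H)$.

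For $\theta\in J(Z)$ put

$$b:=f'(\theta),\qquad\beta:=\sum_{j<n}\frac{\tau^j}{j!}D^jb,\qquad v:=X\sum_{j<n}(\beta X)^j(\chi g),$$

and set $R_n(\theta)g:=\mathcal Mv$. This is an operator of finite order with values in $J(Z)$. On $(0,T)\times\Omega$,

$$v_\tau-\Delta v-\beta v=\chi g-(\beta X)^n(\chi g).\tag{10}$$

We apply $\mathcal M$ to (10). Since $v(0)=v(T)=0$, integration by parts gives

$$\mathcal Mv_\tau=D\mathcal Mv+(-D)^nm_{n-1}v .$$

Next,

$$\mathcal M(\beta v)=\sum_{j,k<n}S_{j,k},\qquad S_{j,k}:=\binom{j+k}{j}(-D)^k\big((D^jb)\,m_{j+k}v\big).$$

On a product write $D=D_1+D_2$, where $D_i$ acts on the $i$-th factor. The binomial formula for $(D_1-D)^l=(-D_2)^l$ shows that $\sum_{j+k=l}S_{j,k}=b\,(-D)^lm_lv$ for $l<n$. Since $F'(\theta)=D-\Delta-b$, we obtain

$$F'(\theta)R_n(\theta)g-g=-(-D)^nm_{n-1}v+\sum_{\substack{j,k<n\\ j+k\ge n}}S_{j,k}-\mathcal M(\beta X)^n(\chi g).\tag{11}$$

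Now let $\|\theta\|_r\le M$, $\delta:=\delta_n/2$ and $\kappa:=n^{s-2}\delta^{-s}$. As $s<2$, $\kappa\to0$ when $n\to\infty$. By (4),

$$\frac{T^k}{k!}\|D^kx\|_{r'-\delta}\le\kappa^k\|x\|_{r'},\qquad k\le n,\quad r'>\delta.\tag{12}$$

For large $n$, (5) and (12) bound $\beta$ in $J_{r-\delta}(L^\infty)$ by a constant $C_M$ depending on $M$. For the weighted norm $|\rho^{-1}\cdot|_2$, the operator $\beta X$ therefore has norm at most $CC_Mn^{-3/2}\le1/2$ on $J_{r-\delta}$. Hence $v$ has norm at most $C^n\|g\|_r$ in $J_{r-\delta}(L^2(0,T;H^2))$.

By (12) again, $\|R_n(\theta)g\|_{r-2\delta}\le2C^n\|g\|_r$, and the norm of (11) in $J_{r-2\delta}$ is at most

$$C^n\Big((1+C_M)\,n^2\kappa^n+(CC_Mn^{-3/2})^n\Big)\|g\|_r .$$

For any $\varepsilon>0$ this is at most $\varepsilon^n\|g\|_r$ when $n$ is large. So (H2) holds and Theorem 1 applies. ∎

## IV. The Schrödinger and Navier–Stokes equations are flat

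For (2) and (3) we invert only the stationary operator. We do so in a norm for which the time derivative and the nonlinear term are small perturbations.

**Lemma 3.** *Assume (H1) and $s<\sigma$. Suppose that for each large $n$ there are a Banach space $H_n$, linear maps $\iota:H\to H_n$, $\varpi:H_n\to H$ and $X:H_n\to Z$ of norms at most $C^n$, an operator $E_n\in\mathcal L(H_n)$, and an entire map $B_n:Z\to\mathcal L(H_n)$, such that*

$$\varpi\iota=I,\qquad AX=\varpi,\qquad EKX=\varpi E_n,\qquad q'(Kz)KX=\varpi B_n(z).\tag{13}$$

*If $\|E_n\|\le Cn^{-\sigma}$ and $B_n\to0$ uniformly on bounded sets of the complexification of $Z$, then (H2) holds.*

*Proof.* Put $L:=E_nD+B_n(z)$ and $R_n(z):=X\sum_{j<n}(-L)^j\iota$. By (13), $F'(z)X=\varpi(I+L)$, so

$$F'(z)R_n(z)=I-\varpi(-L)^n\iota .$$

Let $\|z\|_r\le M$ and $\delta_n/n<r'\le r$. By (4) and (5), the norm of $L$ from $J_{r'}$ to $J_{r'-\delta_n/n}$ is at most $Cn^{-\sigma}(n/\delta_n)^s+o(1)$. This tends to zero, uniformly in $r$, $r'$ and $z$. Applying the bound at most $n$ times gives both estimates in (H2). ∎

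We need the elliptic Carleman estimate of Imanuvilov and Puel [21], again with the parameter $\lambda$ fixed. There is a nonnegative $\psi\in C^2(\overline O)$, vanishing on $\partial O$, with the following property. From now on set

$$\rho:=e^{n\psi},\qquad[\varphi]^2:=|\rho\nabla\varphi|_2^2+n^2|\rho\varphi|_2^2 .$$

If $n$ is large, $\varphi\in H^1(O)$ and $\Delta\varphi=f_0+\operatorname{div}f_1$ with $f_0,f_1$ square integrable, then

$$[\varphi]\le C\Big(n^{-1/2}|\rho f_0|_2+n^{1/2}|\rho f_1|_2+n^{1/4}|\varphi|_{H^{1/2}(\partial O)}\Big)+C^n|\varphi|_{H^1(\omega_0)}.\tag{14}$$

Note that $1\le\rho\le C^n$ and $|\nabla\rho|\le Cn\rho$.

**Theorem 3.** *For every matrix $\mathsf E$ and every entire $f$, system (2) is flat in the class $s$ for $1\le s<3/2$.*

*Proof.* Take $Z=\{\theta\in H^2(\Omega)^m:\theta=0\text{ on }\partial\Omega\setminus\Gamma\}$, $Z_0=C(\overline\Omega)^m$ and $H=L^2(\Omega)^m$. Let $K$ be the inclusion, $A=-\Delta$, $E=\mathsf E$ and $q=-f$. Then (H1) holds as before.

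Let $S$ be the inverse of $-\Delta$ on $O$ with Dirichlet conditions. By (14) and interior regularity,

$$|\rho Sg|_2\le Cn^{-3/2}|\rho g|_2+C^n\big(|1_\omega Sg|_2+|1_\omega g|_2\big).$$

Let $H_n$ be $L^2(O)^m$ with the norm $|\rho^{-1}\cdot|_2$. For $\alpha\in H_n$, apply duality to the form $g\mapsto\int\alpha\cdot Sg$. Since $S$ is symmetric, we get functions $X_0\alpha,u_1,u_2$, linear in $\alpha$, with $u_1,u_2$ supported in $\overline\omega$ and

$$S(\alpha-u_1)=X_0\alpha+u_2,\qquad|X_0\alpha|_{H_n}\le Cn^{-3/2}|\alpha|_{H_n},\qquad|u_1|_2\le C^n|\alpha|_{H_n}.$$

Let $\iota$ be extension by zero and $\varpi$ restriction to $\Omega$. Set

$$X\alpha:=S(\alpha-u_1)|_\Omega=(X_0\alpha)|_\Omega,\qquad E_n:=\mathsf EX_0,\qquad B_n(\theta):=-1_\Omega f'(\theta)X_0 .$$

Lemma 3 applies with $\sigma=3/2$, and Theorem 1 gives the result. ∎

**Theorem 4.** *The Navier–Stokes system (3) is flat in the class $s$ for $1\le s<5/4$.*

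*Proof.* Let $H$ be the orthogonal complement of $\nabla H^1(\Omega)$ in $L^2(\Omega)^N$, and let $\Pi$ be the orthogonal projection onto $H$. Take

$$Z=\{v\in H^2(\Omega)^N:\operatorname{div}v=0,\ v=0\text{ on }\partial\Omega\setminus\Gamma\},\qquad Z_0=W^{1,4}(\Omega)^N.$$

Let $K$ be the inclusion, $A=-\Pi\Delta$, $E=\Pi$ and $q(v)=\Pi((v\cdot\nabla)v)$. Then $F(v)=0$ is equivalent to (3). The kernel of $A$ contains the Stokes flows whose boundary data lie in $C_c^\infty(\Gamma)^N$ and have zero flux. Hence (H1) holds.

Let $\mathcal V$ be the space of divergence-free fields in $H^1_0(O)^N$, and let $S:H^{-1}(O)^N\to\mathcal V$ be the solution operator of the Stokes problem. We use the regularity theorem for this problem [22, Ch. I, §2]: for zero boundary data, a force in $L^2$ and a prescribed divergence in $H^1$, the velocity lies in $H^2$ and the pressure in $H^1$, with the corresponding estimate.

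*Step 1: a gain for divergence-free sources.* On $L^2(O)^N$ define the Hilbert norm

$$|g|_\sharp^2:=\inf\big\{|\rho g_1|_2^2+n^{-1/2}|\rho g_2|_2^2:\ g=g_1+g_2,\ \operatorname{div}g_2=0\big\}.$$

We claim that

$$[Sg]\le C|g|_\sharp+C^n\mathcal N,\qquad\mathcal N:=|1_\omega Sg|_2+|1_\omega g|_2 .\tag{15}$$

Write $\varphi=Sg$ and $-\Delta\varphi+\nabla p=g=g_1+g_2$, where $p$ has zero mean on $\omega_0$. Since $\Delta^2\varphi=\nabla\operatorname{div}g-\Delta g$, interior regularity gives $|\varphi|_{H^2(\omega_0)}\le C\mathcal N$. The equation then gives $|p|_{H^1(\omega_0)}\le C\mathcal N$. Global regularity gives

$$|p|_{H^{1/2}(\partial O)}\le C|g|_2\le C\big(|\rho g_1|_2+|\rho g_2|_2\big).$$

We apply (14) to $\Delta p=\operatorname{div}g_1$ and find

$$|\rho\nabla p|_2\le C\big(n^{1/2}|\rho g_1|_2+n^{1/4}|\rho g_2|_2\big)+C^n\mathcal N .$$

Applying (14) to $\Delta\varphi=\nabla p-g$, with $f_1=0$, now proves (15).

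*Step 2: duality.* For $\alpha\in H^{-1}(O)^N$ put

$$|\alpha|_*:=\sup\{|\langle\alpha,\varphi\rangle|:\varphi\in\mathcal V,\ [\varphi]\le1\}\le|\alpha|_{H^{-1}}.$$

By (15), duality applies to the form $g\mapsto\langle\alpha,Sg\rangle$. It gives square integrable fields $X_0\alpha,u_1,u_2$, linear in $\alpha$, with $u_1,u_2$ supported in $\overline\omega$ and

$$w:=S(\alpha-u_1)=X_0\alpha+u_2,\qquad\Big|\int X_0\alpha\cdot g\Big|\le C|\alpha|_*|g|_\sharp,\tag{16}$$

$$|u_1|_2+|X_0\alpha|_2+|w|_{H^1}\le C^n|\alpha|_* .\tag{17}$$

For $\varphi\in\mathcal V$ we have $|\varphi|_\sharp\le n^{-1/4}|\rho\varphi|_2\le n^{-5/4}[\varphi]$. Hence

$$|X_0\alpha|_*\le Cn^{-5/4}|\alpha|_* .\tag{18}$$

*Step 3: the convection term.* Extend $v\in Z$ to $H^2(O)^N$ by a fixed bounded linear operator; the extension need not be divergence-free. For $\xi\in L^2(O)^N$, define $b(v)\xi=(v\cdot\nabla)\xi+(\xi\cdot\nabla)v$ in $H^{-1}(O)^N$ by

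$$\langle b(v)\xi,\varphi\rangle=\int\xi_i\big(\varphi_j\partial_iv_j-\partial_j(v_j\varphi_i)\big),$$

with summation over repeated indices. For $\varphi\in\mathcal V$ the field in parentheses equals $g_1+g_2$, where

$$(g_1)_i=\varphi_j(\partial_iv_j-\partial_jv_i),\qquad(g_2)_i=\partial_j(v_i\varphi_j-v_j\varphi_i).$$

By antisymmetry, $\operatorname{div}g_2=0$. We have $|v|_{L^\infty}+|\nabla v|_{L^6}\le C|v|_Z$ and

$$|\rho\varphi|_{L^3}\le C|\rho\varphi|_2^{1/2}|\rho\varphi|_{H^1}^{1/2}\le Cn^{-1/2}[\varphi].$$

Therefore $|\rho g_1|_2\le Cn^{-1/2}|v|_Z[\varphi]$ and $|\rho g_2|_2\le C|v|_Z[\varphi]$. By (16),

$$|b(v)X_0\alpha|_*\le Cn^{-1/4}|v|_Z|\alpha|_* .\tag{19}$$

*Step 4: the space $H_n$.* Let $\mathcal H$ be the space of those $\alpha\in H^{-1}(O)^N$ that are square integrable on $O\setminus\overline\omega$, with its natural norm. On $O\setminus\overline\omega$ we have $X_0\alpha=w$ and $b(v)X_0\alpha=b(v)w$. So by (17) there is $C_1\geq1$ such that

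$$|X_0\alpha|_{\mathcal H}\le C_1^n|\alpha|_*,\qquad|b(v)X_0\alpha|_{\mathcal H}\le C_1^n|v|_Z|\alpha|_* .$$

Let $H_n$ be $\mathcal H$ with the equivalent norm $|\alpha|_*+n^{-2}C_1^{-n}|\alpha|_{\mathcal H}$. Put $E_n:=X_0$ and $B_n(v):=b(v)X_0$. By (18) and (19),

$$\|E_n\|\le Cn^{-5/4},\qquad\|B_n(v)\|\le Cn^{-1/4}|v|_Z .$$

Let $\iota$ be extension by zero, $\varpi\alpha:=\Pi(\alpha|_\Omega)$ and $X\alpha:=w|_\Omega$. The norms of $\iota$ and $\varpi$ are at most $C^n$.

To bound $X$, let $p\in L^2(O)$ be the pressure of zero mean associated with $w$. Let $\chi$ be a smooth function equal to $1$ near $\overline\Omega$ and to $0$ near $\overline\omega$. Then

$$-\Delta(\chi w)+\nabla(\chi p)=\chi\alpha-2(\nabla\chi\cdot\nabla)w-w\Delta\chi+p\nabla\chi,\qquad\operatorname{div}(\chi w)=w\cdot\nabla\chi .$$

The right-hand sides are bounded by $C^n|\alpha|_{H_n}$ in $L^2$ and $H^1$ respectively. Hence $X\alpha\in Z$ with $|X\alpha|_Z\le C^n|\alpha|_{H_n}$, and $p\in H^1(\Omega)$.

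In $\Omega$ we have $-\Delta w+\nabla p=\alpha$ and $w=X_0\alpha$, which gives (13). Lemma 3 applies with $\sigma=5/4$, and Theorem 1 gives the result. ∎

## V. Motion planning and limits of the result

Call a jet $z\in J(Z)$ with $F(z)=0$ a *formal solution*. For (1), and for (2) with $\mathsf E$ invertible, it is determined by its first term. Flatness reduces the problem of joining two formal solutions to an interpolation problem for $y$. Part (i) below uses Borel's theorem as [8] does in one dimension. Part (ii) is in the spirit of the quasi-static deformations of [24]. Neither requires a geometric condition on $\Gamma$, even for the Schrödinger equation.

**Theorem 5.** *Consider a system that is flat in a class $s>1$, for instance (1), (2) or (3) with $1<s<\sigma$.*

*(i) Let $T,r>0$ and let $\bar z$ be a Gevrey solution of order $s$ on $[0,T]$. There is $\varepsilon>0$ such that any two formal solutions with*

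$$\|z^0-j\bar z(0)\|_r+\|z^1-j\bar z(T)\|_r<\varepsilon$$

*are the jets at $0$ and $T$ of a Gevrey solution of order $s$.*

*(ii) Two steady states joined by a path of steady states, continuous in $Z$, are joined by a Gevrey solution of order $s$ in any sufficiently large time.*

*Proof.* (i) We may decrease $r$ so that the jets of $\bar z$ lie in $J_r$. Let $\bar y$ be the flat output of $\bar z$. By continuity of $h$, there is $r_1>0$ such that

$$\xi^0:=h(z^0)-j\bar y(0),\qquad\xi^1:=h(z^1)-j\bar y(T)$$

are as small as we wish in $J_{r_1}$ when $\varepsilon$ is small.

Borel's theorem in Gevrey classes [23] provides $r_2,C'>0$ such that every $\xi\in J_{r_1}(\mathbb R)$ is the jet at $0$ of a function $\eta$ with $\sup_t\|j\eta(t)\|_{r_2}\le C'\|\xi\|_{r_1}$. The same holds for jets with values in $\ell^2$: apply the scalar result to the unit sequences and sum. Using a fixed Gevrey cutoff, we may assume $\eta(t)=0$ for $|t|\ge T/2$.

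Let $\eta^0,\eta^1$ correspond to $\xi^0,\xi^1$, and put

$$y(t):=\bar y(t)+\eta^0(t)+\eta^1(t-T).$$

After decreasing $r_2$, the curve $j\bar y$ is a compact subset of the open set $\mathcal U_0\cap J_{r_2}$. For small $\varepsilon$ the jets of $y$ therefore stay in $\mathcal U_0$, and $\Lambda(y,0)$ is the desired solution.

(ii) Operators of finite order, and hence their limits, preserve constant jets $(x_0,0,0,\dots)$. So $h$ maps the given path to a path in the open set of those $y_0\in\ell^2$ whose constant jet lies in $\mathcal U_0$. Replace it by a polygonal path in this set with the same endpoints. Parameterize the latter by a Gevrey function $\hat y$ on $[0,1]$ that is constant near $0$ and $1$. In $J_1$, the jets of $y(t):=\hat y(t/T)$ are within $O(1/T)$ of a fixed compact subset of $\mathcal U_0$. They lie in $\mathcal U_0$ for large $T$, and $\Lambda(y,0)$ joins the two states. ∎

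Two features of Theorem 2 cannot be improved.

*The heat equation is not flat in any class $s>2$.* Take $f=0$ and a nonzero $\theta_1\in C_c^\infty(\Omega)$ that is Gevrey of order $s/2>1$ in $x$. Then $(\Delta^p\theta_1)_{p\ge0}$ is a formal solution. If (1) were flat in the class $s$, Theorem 5(i) with $\bar z=0$ would give a solution ending at a small nonzero multiple of $\theta_1$. This is impossible, since $\theta(T,\cdot)$ is analytic in $\Omega$.

*The set $\mathcal U_0$ cannot always be the whole space.* Take $f(\theta)=-\theta^3$ and $1<s<2$, and suppose $\mathcal U_0=J(\ell^2)$ for some flat output. Both $0$ and $(2t)^{-1/2}$ solve (1) on $[\varepsilon,2\varepsilon]$. Interpolating their flat outputs with a Gevrey cutoff gives a solution going from $0$ to the constant $(4\varepsilon)^{-1/2}$. On a ball $B(x_0,R)\Subset\Omega$, the Keller–Osserman barrier

$$U(x):=\frac{R\sqrt{2N+8}}{R^2-|x-x_0|^2}$$

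satisfies $\Delta U\le U^3$ and blows up on the boundary. It therefore dominates every solution starting from $0$, whatever the control. This is a contradiction for small $\varepsilon$.

We do not know whether the exponents $3/2$ and $5/4$ are optimal, or whether the flat output can be chosen of finite order. The case of finitely many inputs is not covered by Theorem 1, whose proof needs $\ker A$ to be infinite-dimensional.
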